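# Certifying the Deterministic Network Produced by PAC-Bayes Training

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayes training minimizes a bound on the error of a stochastic network, but the network that is deployed is usually the posterior mean. Existing conversions of the bound into one for the mean pay for margins, Lipschitz constants or smoothness. We show that none of these is needed when the prior is centered at a Gaussian initialization and the variances are trained, as in Zhang et al. (2024). The trained mean then satisfies a PAC-Bayes bound of its own, for every architecture and with an unbounded, nonconvex training loss. Up to logarithmic terms, its complexity is twice the KL divergence plus the change in the squared norm of the weights, measured on the scale of the initialization. With one more trained scalar per layer, this is at most $(2+r)\,\mathrm{KL}$, where $r$ bounds the ratio of the prior variance to the variance of its center. The result covers global minimizers, exact Gibbs posteriors, and local minimizers whose variances can be recomputed from the mean. The factor 2 is optimal, and the term $r\,\mathrm{KL}$ is necessary up to a constant.

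## 1 Introduction

A PAC-Bayes bound limits the test error of a randomized predictor using only the training data. Dziugaite and Roy (2017) turned such a bound into a training objective for neural networks, and Pérez-Ortiz et al. (2021) developed the approach further. Zhang et al. (2024) brought its accuracy close to that of tuned empirical risk minimization (ERM). They center a Gaussian prior at the random initialization, train its layerwise variances together with the posterior, and leave the cross-entropy loss unclipped.

The purpose of these methods is to return a good network together with a guarantee for it. The guarantee, however, concerns a network whose weights are drawn from the posterior, whereas Zhang et al. predict with the posterior mean. They support this choice by a second-order expansion, which they offer only as intuition. Rigorous passages from a posterior to its mean bound the effect of weight noise on the output. In deep networks, this introduces products of layer norms or similar sensitivity terms.

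We prove that the mean can be certified directly. Our result differs from earlier ones in three ways.

1. The bound has no constant that depends on the regularity of the model, and it is computed from quantities that training already produces (Theorem 4.3).
2. Its complexity is a constant multiple of the KL divergence, up to logarithmic terms (Corollary 4.7). Both parts of the constant are needed (Theorem 5.1).
3. The prior may be moved to the trained mean, and training repeated on the same data. The complexities of the rounds add (Theorem 4.8).

## 2 Preliminaries

The weights $\theta\in\mathbb R^d$ are divided into $k$ layers $\theta_l\in\mathbb R^{d_l}$. The sample $\mathcal S=(z_1,\dots,z_m)$ is i.i.d. from $\mathcal D$, with $m\ge8$. The training loss $\ell(\theta;\mathcal S)$ is Borel and nonnegative, and grows at most polynomially in $\theta$ for each $\mathcal S$.

Networks are evaluated by a Borel function $\mathrm{err}(\theta;z)\in[0,1]$, with empirical and population averages $\mathrm{err}(\theta;\mathcal S)$ and $\mathrm{err}(\theta;\mathcal D)$. We write $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

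**Theorem 2.1** (Maurer, 2004). *For each fixed $\theta$,*
$$\mathbb E_{\mathcal S}\exp\big(m\,\mathrm{kl}(\mathrm{err}(\theta;\mathcal S)\,\|\,\mathrm{err}(\theta;\mathcal D))\big)\le2\sqrt m .$$
*Consequently, for a prior $\mathcal P$ independent of $\mathcal S$, with probability at least $1-\delta$ every $\mathcal Q$ satisfies*
$$\mathrm{kl}\big(\mathbb E_{\mathcal Q}\mathrm{err}(\theta;\mathcal S)\,\|\,\mathbb E_{\mathcal Q}\mathrm{err}(\theta;\mathcal D)\big)\le\frac{\mathrm{KL}(\mathcal Q\|\mathcal P)+\log(2\sqrt m/\delta)}m .$$

**The training problem.** The initialization $\mu_0$ is independent of $\mathcal S$ and has law $\pi=\bigotimes_l\mathcal N(0,s_lI_{d_l})$, with all $s_l>0$. The prior is $\mathcal N(\mu_0,\Lambda)$, where $\Lambda$ is diagonal and equals $\lambda_l$ on layer $l$. The objective is
$$L_{PAC}(\mathcal Q,\gamma,\lambda)=\mathbb E_{\theta\sim\mathcal Q}\,\ell(\theta;\mathcal S)+\frac{\mathrm{KL}(\mathcal Q\,\|\,\mathcal N(\mu_0,\Lambda))}{\gamma m}+\Omega(\gamma,\lambda).\tag{P}$$

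The penalty $\Omega$ is arbitrary and may depend on $\mathcal S$ and $\mu_0$. Zhang et al. take $\Omega=\log(1/\delta)/(\gamma m)+\gamma K(\lambda)$, with an estimated moment term $K$. We use their objective but do not rely on their bound.

We restrict $\gamma$ to a finite set $\Gamma\subset(0,\infty)$. As in Dziugaite and Roy (2017), the prior variances lie on a geometric grid, here $\lambda_l\in\{s_le^{j/d}:j\in\mathbb Z\}$.

**Posterior families.** We allow two types.

- **(G)** Gaussians $\mathcal N(\mu,\Sigma)$, with $\mu$ free and $\Sigma$ in a fixed set of positive definite matrices that is closed under multiplication by positive scalars. Diagonal, layerwise, Kronecker-factored and full covariances all qualify.
- **(F)** All distributions that factorize over a fixed partition of the coordinates. With a single block, the minimizer is the exact Gibbs posterior.

## 3 Related Work

The usual way to derandomize a PAC-Bayes bound is through a margin (Langford and Shawe-Taylor, 2002; Biggs and Guedj, 2022). For deep networks, Neyshabur et al. (2018) pay a product of spectral norms. Nagarajan and Kolter (2019) replace that product by Jacobian norms and inverse pre-activations. Miyaguchi (2019) adds a transportation cost, and Lemire Paquin et al. (2026) use smoothness. Bazinet et al. (2026) bound the disagreement with a certified surrogate.

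Disintegrated bounds need no regularity, but they certify one draw from the posterior (Blanchard and Fleuret, 2007; Catoni, 2007; Viallard et al., 2024). The closest work is Clerico et al. (2025), who apply such a bound to gradient descent by following the density of a random initialization. Their complexity integrates the Laplacian of the loss along the trajectory, so it diverges as the iterates settle in a minimum with nonzero Hessian. We share their use of the initialization as the source of randomness. Our bound is finite at convergence and requires no Hessian computation.

Three ingredients of the proof come from elsewhere. The change of variables from a random linear perturbation to a minimizer appears in objective perturbation (Chaudhuri et al., 2011) and in randomize-then-optimize sampling (Bardsley et al., 2014). The stationarity equation for a Gaussian covariance is standard in variational inference (Opper and Archambeau, 2009). Bounding a Jacobian by a trace on a contact set is the Alexandrov–Bakelman–Pucci method (Cabré, 2008), and a similar step occurs in transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002). To our knowledge, the resulting control of the posterior mean by the KL divergence is new.

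## 4 Proposed method

### 4.1 Motivation

A small KL divergence does not by itself certify the mean. Consider logistic regression on orthogonal inputs, with a prior of tiny variance centered at zero. The posterior barely moves, yet its mean has the correct sign on every training point, even when the labels are random.

A random center changes this. Take one weight, and suppose that $\gamma m\,\ell(\theta;\mathcal S)=\frac A2(\theta-G)^2$, where $G$ depends on the data. The optimal posterior has variance $\sigma=\lambda/(1+\lambda A)$ and mean
$$\hat\mu=G+\frac\sigma\lambda\,(\mu_0-G).$$
The mean keeps the randomness of $\mu_0$, contracted by the factor $\sigma/\lambda$. Its log-density therefore rises by $\log(\lambda/\sigma)$, and the KL divergence contains half of this term.

We show that the same relation holds, as an inequality, for nonconvex losses in any dimension. Training can concentrate the law of the mean only by shrinking the posterior.

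### 4.2 A new PAC-Bayes bound for the posterior mean

#### 4.2.1 Condition on the learner

A learner maps $\mathcal S$, $\mu_0$ and an independent random seed to $(\hat{\mathcal Q},\hat\gamma,\hat\lambda)$ in a Borel way. It may abstain, in which case nothing is claimed. Let $\hat\mu$ and $\hat\Sigma$ be the mean and covariance of $\hat{\mathcal Q}$.

**Definition 4.1** (Admissible learner). A learner is *admissible* if all its outputs satisfy (A1), or all its outputs satisfy (A2).

- **(A1)** $\hat{\mathcal Q}$ is a global minimizer of $L_{PAC}(\cdot,\hat\gamma,\hat\lambda)$ over a fixed family of type (G) or (F).
- **(A2)** The family has type (G), the pair $(\hat\mu,\hat\Sigma)$ is a local minimizer of $L_{PAC}(\cdot,\hat\gamma,\hat\lambda)$, and $\hat\Sigma=R(\mathcal S,\hat\mu,\hat\gamma,\hat\lambda)$ for a map $R$ fixed in advance.

**Remark 4.2** (Checking the local condition). With the mean held fixed, the minimization over $\Sigma$ does not involve $\mu_0$. One can therefore let $R$ reset the posterior variances and train them again. Condition (A2) asks that they return to $\hat\Sigma$. It involves no global optimality.

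#### 4.2.2 The bound

Write $\mathrm{KL}=\mathrm{KL}(\hat{\mathcal Q}\|\mathcal N(\mu_0,\hat\Lambda))$ and $r_l=\hat\lambda_l/s_l$. Define
$$V_l=d_l-\frac{\mathbb E_{\hat{\mathcal Q}}\|\theta_l-\mu_{0,l}\|^2}{\hat\lambda_l},\qquad V=\sum_lV_l,\qquad\Delta(\mu)=\sum_l\frac{\|\mu_l\|^2-\|\mu_{0,l}\|^2}{2s_l},$$
$$\eta=\log|\Gamma|+\sum_l\big(\log(3d)+|\log r_l|\big).$$
The term $V_l$ is twice the derivative of the KL divergence with respect to $\log\lambda_l$. The term $\eta$ pays for the choice of hyperparameters.

**Theorem 4.3** (PAC-Bayes bound for the **deterministic** network). *Let the learner be admissible, and put*
$$\mathcal K=2\,\mathrm{KL}+V+\Delta(\hat\mu)+\eta .$$
*Let $\mathcal E(\mathcal S,\theta)\ge0$ be Borel, with $\mathbb E_{\mathcal S}\mathcal E(\mathcal S,\theta)\le1$ for every $\theta$. With probability at least $1-\delta$ over $\mathcal S$, $\mu_0$ and the seed,*
$$\log\mathcal E(\mathcal S,\hat\mu)\le\mathcal K+\log(1/\delta).\tag{1}$$
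*In particular, with probability at least $1-\delta$,*
$$\mathrm{kl}\big(\mathrm{err}(\hat\mu;\mathcal S)\,\|\,\mathrm{err}(\hat\mu;\mathcal D)\big)\le\frac{\mathcal K+\log(2\sqrt m/\delta)}m .\tag{2}$$

The proof is in Appendices A.1–A.3. Since $\mathrm{err}$ is arbitrary, (2) also applies after any fixed rounding or pruning of the weights.

**Remark 4.4** (Unbounded test loss). Suppose $\ell$ is an average of nonnegative losses $\ell(\theta;z)$ with finite second moments $v(\theta)=\mathbb E\,\ell(\theta;z)^2$. For fixed $t>0$, the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ allows us to take
$$\mathcal E=\exp\big(tm(\ell(\theta;\mathcal D)-\ell(\theta;\mathcal S))-mt^2v(\theta)/2\big).$$
Then (1) becomes
$$\ell(\hat\mu;\mathcal D)\le\ell(\hat\mu;\mathcal S)+\frac{\mathcal K+\log(1/\delta)}{tm}+\frac t2v(\hat\mu).$$
If $\ell(\theta;z)\le b(\theta)$ for a known function $b$, as for cross-entropy on bounded inputs, then (2) with $\mathrm{err}=\ell/b$ is a fully empirical bound.

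**Remark 4.5** (Mean versus stochastic network). Combine (2) with Theorem 2.1, a union bound over $\lambda$, and Pinsker's inequality. The difference between the test errors of the two predictors then equals the difference between their training errors, up to
$$O\Big(\sqrt{(\max\{\mathcal K,\mathrm{KL}+\eta\}+\log(m/\delta))/m}\Big).$$
So the advantage of the mean that Zhang et al. expect can be checked on the training set. It does not hold unconditionally, by Theorem 5.1(a).

### 4.3 Theoretical Analysis

It remains to compare $V$ and $\Delta$ with the KL divergence. Call the prior variances *trained* if, with $\hat{\mathcal Q}$ fixed, lowering any one $\hat\lambda_l$ by a grid step lowers the KL divergence by at most $1/d$. This holds at every minimizer of (P) over $\lambda$ when $\Omega$ is nondecreasing in each $\lambda_l$, including under an upper limit on $\lambda$.

#### 4.3.1 ReLU and normalized networks

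Call a layer *invariant* if multiplying its weights by $t>0$ leaves the logits unchanged, and *linear* if it multiplies the logits by $t$. A layer followed by exact normalization is invariant. Every layer of a bias-free ReLU network is linear.

**Proposition 4.6** (Size of the correction terms). *Suppose the learner is admissible and the prior variances are trained.*

*(a) For every model, $V_l\le3$ for all $l$. Hence $\mathcal K\le2\,\mathrm{KL}+\Delta(\hat\mu)+\eta+3k$.*

*(b) Let $\ell$ be the average cross-entropy with $c$ classes, and put $\bar\ell=\mathbb E_{\hat{\mathcal Q}}\ell(\theta;\mathcal S)$. Suppose $k'$ layers are linear and the others are invariant. Suppose also that the posterior family is closed under rescaling a layer, as diagonal Gaussians are. Then, with $r=\max_lr_l$,*
$$\Delta(\hat\mu)\le r\Big(\mathrm{KL}+3k+k'\hat\gamma m\,\bar\ell\log_+(c/\bar\ell)\Big).$$

For these networks, with $r$ and $\hat\gamma$ bounded, $\mathcal K/m$ is small whenever $\eta/m$ and the first two terms of (P) are small. The dependence on depth is linear.

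#### 4.3.2 Arbitrary architectures

For a general model, we also train the scale of the prior mean. Fix $r>0$. Center layer $l$ of the prior at $a_l\mu_{0,l}$, with $a_l\in\{e^{j/d}:j\in\mathbb Z\}$, and require $\lambda_l\le r\,a_l^2s_l$. Put
$$\eta'=\log|\Gamma|+\sum_l\big(2\log(3d)+|\log(\lambda_l/s_l)|+|\log a_l|\big),\qquad\chi=\frac1d\sum_l\frac{\|\mu_{0,l}\|^2}{s_l}.$$
The variable $\chi$ is a normalized chi-square with mean one.

**Corollary 4.7** (Derandomization at a constant factor). *Take $\Omega=\eta'/(\gamma m)$ plus any function of $\gamma$. Let the learner be admissible, with $a$ as an additional hyperparameter. Suppose that, with $\hat{\mathcal Q}$ fixed, the objective is not reduced by lowering one $\lambda_l$ or raising one $a_l$ by a grid step. Then (1) and (2) hold with*
$$\mathcal K=(2+r)\,\mathrm{KL}+\eta'+(3+r)k+\chi .$$

Both moves preserve the constraint, so every global minimizer of the objective qualifies. For $r\le1$ and hyperparameters in a range polynomial in $d$, the complexity is $3\,\mathrm{KL}+O(k\log d)+\log|\Gamma|$. Proposition 4.6 and Corollary 4.7 are proved in Appendix A.4.

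### 4.4 Training beyond the first stage

Zhang et al. add a second stage that drops the KL term in order to lower the training loss. That stage is not covered here, but two substitutes are.

The first repeats the training. In round $t$, the prior is centered at the previous mean $\mu_{t-1}$, and an admissible learner returns a posterior with mean $\mu_t$. Every round uses the whole sample. Let $\mathrm{KL}^{(t)}$, $V^{(t)}$ and $\eta^{(t)}$ be the quantities of Section 4.2.2 for that round's prior.

**Theorem 4.8** (Moving the prior on the **same** data). *For any number $T$ of rounds, possibly chosen from the data, (1) and (2) hold for $\mu_T$ with*
$$\mathcal K=\Delta(\mu_T)+\sum_{t=1}^T\big(2\,\mathrm{KL}^{(t)}+V^{(t)}+\eta^{(t)}+\log2\big).$$

The second substitute freezes the noise and keeps a weight decay toward $\mu_0$. Here the classical change of variables suffices, and the Hessian remains in the bound.

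**Proposition 4.9** (Tuned ERM). *Fix countably many objectives $\mathcal L_j(\mu;\mathcal S)$ that are $C^2$ in $\mu$, strengths $\kappa_j>0$, and weights $w_j>0$ with $\sum_jw_j\le1$. With probability at least $1-\delta$, for all $j$, every stationary point $\hat\mu$ of $\mathcal L_j+\frac{\kappa_j}2\|\mu-\mu_0\|^2$ satisfies (2) with*
$$\mathcal K=\log\big|\det(I+\nabla^2\mathcal L_j(\hat\mu;\mathcal S)/\kappa_j)\big|+\Delta(\hat\mu)+\log(1/w_j).$$

Any loss from Section 2, averaged over Gaussian weight noise of a fixed positive definite covariance, is such an objective. Both results are proved in Appendix A.5.

## 5 Lower bounds

In this section, $\mathrm{kl}$ denotes the left side of (2).

**Theorem 5.1** (Both terms are necessary). *In each of the following sequences of problems, the learner satisfies (A1), and the conclusions hold with probability tending to one.*

*(a) For each fixed $m$, there are one-parameter problems with $\lambda=s=1$ in which $\mathrm{KL}\to\infty$, $|V|+|\Delta(\hat\mu)|+\eta=o(\mathrm{KL})$, and*
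$$m\,\mathrm{kl}\ge(2-o(1))\,\mathrm{KL}.$$
*The mean has training error $0$ and test error tending to $1$, while the stochastic predictor has test error tending to $0$.*

*(b) There are logistic regression problems with $m\to\infty$ in which $\mathrm{KL}\to0$, $V\to0$ and $\eta=O(\log m)$, but the test error of the mean exceeds its training error by at least $0.19$. With $r=\lambda/s$, they satisfy $m\,\mathrm{kl}\ge\frac12r\,\mathrm{KL}$.*

By (a), the factor 2 in Theorem 4.3 cannot be lowered. By (b), $\Delta$ cannot be dropped, even for a linear model. The proof is in Appendix A.6.

## 6 Conclusion and Discussion

When the prior is centered at a Gaussian initialization and the variances are trained, the KL divergence controls the generalization gap of the posterior mean. The cost is a constant factor, and no regularity of the model is required.

The result has limits. It concerns exact local or global minimizers, with hyperparameters on a grid. Every trained weight must have a random initial value. The evaluated network must be a function of its weights alone, so normalization statistics estimated from $\mathcal S$ need separate treatment. We have not evaluated the bound numerically. The main open problem is a version for approximate minimizers that still assumes nothing about the model.

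# Appendix

## A Proofs

### A.1 A volume inequality

We use three standard facts.

- **Lusin–Souslin theorem** (Kechris, 1995, §15.A). An injective Borel map between Borel subsets of $\mathbb R^d$ has a Borel image and a Borel inverse.
- **Area formula** (Evans and Gariepy, 2015, Ch. 3). For Lipschitz $\Psi:\mathbb R^d\to\mathbb R^d$ and Borel $f\ge0$, we have $\int f\,|\det\nabla\Psi|=\int\sum_{y\in\Psi^{-1}(p)}f(y)\,dp$.
- **Alexandrov's theorem** (Villani, 2009, Theorem 14.25). A finite convex function $U$ has, at almost every $y$, a second-order expansion with symmetric Hessian $M\succeq0$, and $\partial U(y+h)=\nabla U(y)+Mh+o(\|h\|)$.

**Lemma A.1.** *Let $\mathcal W$ be a countable set of functions $\mathbb R^d\to\mathbb R$. Let $E\subset\mathbb R^d$ be Borel, let $x:E\to\mathbb R^d$ be Borel and injective, and let $D:E\to(0,\infty)$ be Borel. Suppose that for each $p\in E$ there are $W\in\mathcal W$ and a symmetric $J$ with $\det J\le D(p)$ such that, for all small $h$,*
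$$0\le W(x(p)+h)-W(x(p))-\langle p,h\rangle\le\tfrac12h^\top Jh+o(\|h\|^2).\tag{3}$$
*Then every Borel $g\ge0$ satisfies*
$$\int_E\frac{g(x(p))}{D(p)}\,dp\le\int_{\mathbb R^d}g .$$

*Proof.* The set $A=x(E)$ and the map $\Psi=x^{-1}:A\to E$ are Borel. For $W\in\mathcal W$ and an integer $n\ge1$, let $Z_{W,n}$ consist of the pairs $(y,p)$ such that
$$0\le W(y')-W(y)-\langle p,y'-y\rangle\le n\|y'-y\|^2\quad\text{whenever }\|y'-y\|<3/n.\tag{4}$$
This set is closed. Indeed, if $(y_i,p_i)\in Z_{W,n}$ tends to $(y,p)$, then (4) with $y'=y$ gives $W(y_i)\to W(y)$, and (4) passes to the limit.

Cut each set $\{y\in A:(y,\Psi(y))\in Z_{W,n}\}$ into countably many Borel pieces of diameter at most $1/n$. Every point of $A$ lies in a piece belonging to the function $W$ that (3) supplies for that point.

*The map $\Psi$ is Lipschitz on each piece $B$.* Take $y,y'\in B$ and $\|h\|=\|y'-y\|$. Three uses of (4) give
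$$W(y)+\langle\Psi(y),y'-y\rangle+\langle\Psi(y'),h\rangle\le W(y'+h)\le W(y)+\langle\Psi(y),y'+h-y\rangle+4n\|h\|^2 .$$
Thus $\langle\Psi(y')-\Psi(y),h\rangle\le4n\|h\|^2$, and so $\|\Psi(y')-\Psi(y)\|\le4n\|y'-y\|$.

It follows that $\Psi$ has an approximate derivative $\nabla\Psi$ almost everywhere on $A$. Make the pieces disjoint and apply the area formula to a Lipschitz extension on each. This yields
$$\int_Ef(x(p))\,dp=\int_Af\,|\det\nabla\Psi|\qquad\text{for Borel }f\ge0.\tag{5}$$

*The Jacobian is at most $D$.* For each of the original pieces $B$, define
$$U(y')=\sup_{y\in B}\big[W(y)+\langle\Psi(y),y'-y\rangle\big].$$
This convex function is finite, since $W$ and $\Psi$ are bounded on $B$. By (4), $U\le W$ within distance $1/n$ of $B$, with equality on $B$. Also $\Psi(y)\in\partial U(y)$ for $y\in B$.

At almost every $y\in B$, the set $B$ has density one and Alexandrov's theorem applies. At such a point, $\nabla\Psi(y)$ equals the Hessian $M\succeq0$ of $U$. Discard the exceptional null sets of all pieces.

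For a remaining $y\in A$, choose a piece that contains it and belongs to the function $W$ in (3). Since $U\le W$ near $y$, with equality at $y$, we get $M\preceq J$. Hence $0\le\det\nabla\Psi(y)\le\det J\le D(\Psi(y))$. Now take $f=g/(D\circ\Psi)$ in (5). ∎

### A.2 The Jacobian and the KL divergence

Fix $\mathcal S$, $\gamma$ and $\lambda$. Put $\beta=\gamma m$, $p=\Lambda^{-1}\mu_0$ and
$$F(\mathcal Q)=\beta\,\mathbb E_{\mathcal Q}\ell(\theta;\mathcal S)+\mathrm{KL}(\mathcal Q\,\|\,\mathcal N(0,\Lambda)).$$
Up to a term that does not depend on $\mathcal Q$,
$$\beta L_{PAC}(\mathcal Q,\gamma,\lambda)=F(\mathcal Q)-\langle p,\mathbb E_{\mathcal Q}\theta\rangle.\tag{6}$$
The functional $F$ does not depend on $\mu_0$.

**Lemma A.2.** *Let $\hat{\mathcal Q}$ satisfy (A1) or (A2). For $y$ near $\hat\mu$, the family contains posteriors $\mathcal Q_y$ with mean $y$ such that $\mathcal Q_{\hat\mu}=\hat{\mathcal Q}$ and $y\mapsto F(\mathcal Q_y)$ is smooth. Its gradient at $\hat\mu$ is $p$, and its Hessian $J$ there satisfies*
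$$\det(\Lambda J)\le e^{2\mathrm{KL}+V}.$$

*Proof.* We first construct $\mathcal Q_y$ so that
$$\operatorname{tr}(\hat\Sigma J)=d.\tag{7}$$

*Type (G).* Take $\mathcal Q_y=\mathcal N(y,\hat\Sigma)$. By the growth assumption, $\mathcal L(y,t)=\mathbb E_{\mathcal N(y,t\hat\Sigma)}\ell(\theta;\mathcal S)$ is smooth for $t>0$. It solves the heat equation $\partial_t\mathcal L=\frac12\operatorname{tr}(\hat\Sigma\nabla_y^2\mathcal L)$.

We have $J=\beta\nabla_y^2\mathcal L(\hat\mu,1)+\Lambda^{-1}$. The family contains $\mathcal N(\hat\mu,t\hat\Sigma)$ for all $t>0$, so optimality gives
$$0=\frac{d}{dt}\Big|_{t=1}F(\mathcal N(\hat\mu,t\hat\Sigma))=\frac\beta2\operatorname{tr}(\hat\Sigma\nabla_y^2\mathcal L)+\frac12\operatorname{tr}(\hat\Sigma\Lambda^{-1})-\frac d2 .$$
This is (7).

*Type (F).* Write $\hat{\mathcal Q}=\bigotimes_b\hat{\mathcal Q}_b$, and let $\bar\ell_b\ge0$ be the loss averaged over all factors except $b$. By the Gibbs variational principle, $\hat{\mathcal Q}_b$ has density proportional to $e^{-\beta\bar\ell_b}$ with respect to the prior marginal. Every factor therefore has Gaussian tails, and every $\bar\ell_b$ grows at most polynomially. As a function of the $b$-th factor alone, (6) equals $\mathrm{KL}(\cdot\|\hat{\mathcal Q}_b)$ plus a constant.

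The tilted laws, proportional to $e^{\langle v,\theta\rangle}\hat{\mathcal Q}$, belong to the family. Their mean and their value of $F$ are smooth in $v$. The mean has derivative $\hat\Sigma\succ0$ at $v=0$, so we can parametrize these laws locally by their mean $y$.

When only block $b$ of the mean moves, by $h$, the function (6) increases by $\frac12h^\top\hat\Sigma_b^{-1}h+o(\|h\|^2)$. The diagonal blocks of $J$ are thus $\hat\Sigma_b^{-1}$. Since $\hat\Sigma$ is block diagonal, (7) follows.

*Both types.* The function $F(\mathcal Q_y)-\langle p,y\rangle$ has a local minimum at $\hat\mu$. This gives the gradient and shows $J\succeq0$. The eigenvalues of $\hat\Sigma J$ are then nonnegative, and their average is one by (7). The arithmetic–geometric mean inequality gives $\det(\hat\Sigma J)\le1$.

Gaussians maximize entropy for a given covariance, so
$$2\,\mathrm{KL}\ge2\,\mathrm{KL}\big(\mathcal N(\hat\mu,\hat\Sigma)\,\|\,\mathcal N(\mu_0,\Lambda)\big)=\log\det(\Lambda\hat\Sigma^{-1})-V.\tag{8}$$
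Therefore $\det(\Lambda J)\le\det(\Lambda\hat\Sigma^{-1})\le e^{2\mathrm{KL}+V}$. ∎

### A.3 Proof of Theorem 4.3

Fix $\mathcal S$, the seed and a grid value $(\gamma,\lambda)$. Let $E$ be the set of initializations for which the learner returns this value. We verify the hypotheses of Lemma A.1 for the map $p\mapsto\hat\mu$ on $\Lambda^{-1}E$.

*Under (A1),* let $W(y)$ be the infimum of $F$ over the posteriors in the family with mean $y$. It is finite and nonnegative. Global optimality gives $W(\hat\mu)=F(\hat{\mathcal Q})$ and the lower bound in (3). The inequality $W(y)\le F(\mathcal Q_y)$ and Lemma A.2 give the upper bound. Together they imply $p=\nabla W(\hat\mu)$. Since $W$ does not depend on $\mu_0$, the map is injective.

*Under (A2),* take a countable base of nonempty open subsets $O$ of the set of allowed covariances, and put
$$W_O(y)=\inf_{\Sigma\in O}F(\mathcal N(y,\Sigma)).$$
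For a sufficiently small $O\ni\hat\Sigma$, local optimality gives $W_O(\hat\mu)=F(\hat{\mathcal Q})$ and the lower bound in (3). The upper bound follows from $W_O(y)\le F(\mathcal N(y,\hat\Sigma))$. Moreover, $p$ is the gradient of $y\mapsto F(\mathcal N(y,\hat\Sigma))$ at $\hat\mu$, and $\hat\Sigma=R(\mathcal S,\hat\mu,\gamma,\lambda)$. So $\hat\mu$ again determines $p$.

Apply Lemma A.1 with $D=e^{2\mathrm{KL}+V}/\det\Lambda$, and substitute $\mu_0=\Lambda p$. For every Borel $g\ge0$,
$$\int_Eg(\hat\mu)\,e^{-2\mathrm{KL}-V}\,d\mu_0\le\int_{\mathbb R^d}g.\tag{9}$$

Write $\pi$ also for the density of the initialization, so that $\pi(\hat\mu)=\pi(\mu_0)e^{-\Delta(\hat\mu)}$. With $g=\mathcal E(\mathcal S,\cdot)\pi$, inequality (9) becomes
$$\mathbb E_{\mu_0}\Big[\mathbf 1_E\,\mathcal E(\mathcal S,\hat\mu)\,e^{-2\mathrm{KL}-V-\Delta(\hat\mu)}\Big]\le\mathbb E_{\theta\sim\pi}\mathcal E(\mathcal S,\theta).$$

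The weights $e^{-\eta}$ sum to at most one over the grid, because $\sum_{j\in\mathbb Z}e^{-|j|/d}\le1+2d\le3d$. Multiply by these weights, sum over the grid, and average over $\mathcal S$ and the seed. This gives
$$\mathbb E\big[\mathcal E(\mathcal S,\hat\mu)e^{-\mathcal K}\big]\le1,$$
where the integrand is zero when the learner abstains. Markov's inequality proves (1). By Theorem 2.1 we may take $\mathcal E=e^{m\,\mathrm{kl}}/(2\sqrt m)$, which proves (2). ∎

### A.4 Proofs of Proposition 4.6 and Corollary 4.7

Let $\varepsilon=1/d$, and let $u$ be $\hat\mu$ minus the prior mean. The first inequality in (8) and the formula for the Gaussian KL divergence give
$$\sum_l\frac{\|u_l\|^2}{2\lambda_l}\le\mathrm{KL}.\tag{10}$$

**Proposition 4.6(a).** Replacing $\lambda_l$ by $\lambda_le^{-\varepsilon}$ changes the KL divergence by
$$\tfrac12\big[(e^\varepsilon-1)(d_l-V_l)-d_l\varepsilon\big].$$
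By assumption, this is at least $-\varepsilon$. Since $1-\varepsilon/2\le\varepsilon/(e^\varepsilon-1)\le1$, we get $V_l\le d_l\varepsilon/2+2\le3$.

**Proposition 4.6(b).** Push $\hat{\mathcal Q}$ forward by $\theta_l\mapsto e^\tau\theta_l$. Up to a constant, the KL divergence becomes
$$-d_l\tau+\frac{\mathbb E\|e^\tau\theta_l-\mu_{0,l}\|^2}{2\lambda_l}.$$
Its derivative at $\tau=0$ is $X_l-V_l$, where $X_l=\langle\mu_{0,l},u_l\rangle/\lambda_l$.

For an invariant layer the loss does not change, so optimality gives $X_l=V_l$.

For a linear layer the logits are multiplied by $e^\tau$. The derivative of the cross-entropy of one example is then $\ell-H(q)$, where $q$ is the vector of predicted probabilities and $H$ is its entropy. Optimality gives $X_l=V_l+\beta(\bar H-\bar\ell)$, where $\bar H$ is averaged over $\hat{\mathcal Q}$ and $\mathcal S$.

Let $t=\min\{1,\bar\ell/c\}$. Sum the inequalities $q_i\log(w_i/q_i)\le w_i-q_i$, with $w_i=1$ for the true label $y$ and $w_i=t$ otherwise. This gives
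$$H(q)\le(1-q_y)\log(1/t)+(c-1)t\le\ell\log(1/t)+\bar\ell .$$
Hence $\bar H-\bar\ell\le\bar\ell\log_+(c/\bar\ell)$. Finally,
$$\Delta(\hat\mu)=\sum_lr_l\Big(X_l+\frac{\|u_l\|^2}{2\lambda_l}\Big),$$
and the claim follows from (a) and (10). ∎

**Corollary 4.7.** For fixed $a$, the center $\nu_l=a_l\mu_{0,l}$ is Gaussian with variance $a_l^2s_l$. The weights $e^{-\eta'}$ sum to at most one over $(\gamma,\lambda,a)$. The proof in A.3 therefore gives the complexity $2\,\mathrm{KL}+V+\Delta_a+\eta'$, where $V$ is computed around $\nu$ and
$$\Delta_a=\sum_l\frac{\langle\nu_l,u_l\rangle+\frac12\|u_l\|^2}{a_l^2s_l}.$$

One grid step changes $\eta'$ by at most $\varepsilon$. Neither of the two moves can therefore lower the KL divergence by more than $\varepsilon$. As in (a), this gives $V\le3k$.

For the move that raises $a_l$, it gives
$$\frac{(e^\varepsilon-1)^2\|\nu_l\|^2-2(e^\varepsilon-1)\langle\nu_l,u_l\rangle}{2\lambda_l}\ge-\varepsilon .$$
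Since $\varepsilon\le e^\varepsilon-1\le2\varepsilon$, we obtain $\langle\nu_l,u_l\rangle\le\varepsilon\|\nu_l\|^2+\lambda_l$. The constraint $\lambda_l\le ra_l^2s_l$ and (10) now give $\Delta_a\le\chi+kr+r\,\mathrm{KL}$. ∎

### A.5 Proofs of Theorem 4.8 and Proposition 4.9

**Theorem 4.8.** Fix $\mathcal S$, the seed, $T$ and the hyperparameters of all rounds. Let $E$ be the set of $\mu_0$ that lead to these choices.

As shown in A.3, $\mu_t$ determines $\mu_{t-1}$. So $\mu_0\mapsto\mu_t$ is injective on $E$, its image $E_t$ is Borel, and all outputs are Borel functions of $\mu_t\in E_t$. Inequality (9) uses no property of the law of the center, so it holds for round $t$ on $E_{t-1}$.

Given $g\ge0$, define on $E_t$
$$g_t(\mu_t)=g(\mu_T)\prod_{i>t}e^{-2\mathrm{KL}^{(i)}-V^{(i)}},$$
and set $g_t=0$ elsewhere. Then (9) says $\int g_{t-1}\le\int g_t$, and hence $\int g_0\le\int g$. Conclude as in A.3, using the weights $2^{-T}\prod_te^{-\eta^{(t)}}$, whose sum is at most one. ∎

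**Proposition 4.9.** The stationary points are the solutions of $\Psi_j(\mu)=\mu_0$, where $\Psi_j=\mathrm{id}+\nabla\mathcal L_j/\kappa_j$ is $C^1$. By the area formula, the critical values of $\Psi_j$ form a null set, and
$$\int\sum_{\mu\in\Psi_j^{-1}(\mu_0)}\frac{g(\mu)}{|\det\nabla\Psi_j(\mu)|}\,d\mu_0\le\int g .$$
Take $g=\mathcal E(\mathcal S,\cdot)\pi$, multiply by $w_j$, sum over $j$, and average over $\mathcal S$. The sum of $\mathcal E(\mathcal S,\mu)e^{-\mathcal K}$ over all $j$ and all stationary points then has expectation at most one. Apply Markov's inequality with $\mathcal E=e^{m\,\mathrm{kl}}/(2\sqrt m)$. ∎

### A.6 Proof of Theorem 5.1

In both parts, $k=1$ and $\Gamma=\{1\}$.

**(a)** Let $N\to\infty$ through primes larger than $m$. Let $z$ be uniform on $\{0,\dots,N-1\}$, put $b=mN$, and define
$$\phi(z)=\sum_{j=1}^mb^{-j}(z^j\bmod N),\qquad G(\mathcal S)=\sum_{i=1}^m\phi(z_i).$$
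No carries occur in base $b$. Thus $G(\mathcal S)$ lies in $[0,1)\cap b^{-m}\mathbb Z$ and determines the first $m$ power sums of the sample modulo $N$. By Newton's identities, it determines the sample as a multiset.

Put $\omega=1/\log N$ and $A=b^m/\omega^2$. If $\theta$ is within $\omega b^{-m}$ of some $G(\mathcal S')$, set $\mathrm{err}(\theta;z)=\mathbf 1\{z\notin\mathcal S'\}$. Otherwise, set $\mathrm{err}(\theta;z)=0$.

Train with $\ell(\theta;z)=\frac A{2m}(\theta-m\phi(z))^2$. Then $m\,\ell(\theta;\mathcal S)$ equals $\frac A2(\theta-G)^2$ plus a constant, and the minimizer is
$$\hat{\mathcal Q}=\mathcal N\Big(G+\frac{\mu_0-G}{1+A},\ \frac1{1+A}\Big).$$

With probability tending to one, $|\mu_0|+1\le(\log N)^{1/4}$. On this event $|\hat\mu-G|\le\omega b^{-m}$. The mean therefore has training error zero and test error at least $1-m/N$, so
$$m\,\mathrm{kl}\ge m\log(N/m).$$
On the same event, $|V|+|\Delta(\hat\mu)|+\eta=O(\sqrt{\log N})$ and
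$$\mathrm{KL}=\tfrac12\log(1+A)+O(\sqrt{\log N})=(m/2+o(1))\log N .$$

The density of $\hat{\mathcal Q}$ is unimodal and bounded by $\sqrt{1+A}=o(b^m)$. Its mass within $\omega b^{-m}$ of $b^{-m}\mathbb Z$ is thus at most
$$2\omega b^{-m}\big(b^m+\sqrt{1+A}\big)\to0 .$$
This bounds the test error of the stochastic predictor.

**(b)** Let $d=m^3$. The input is a uniformly chosen basis vector $e_j$, and every label is $+1$. The loss on $e_j$ is $\psi(\theta_j)=\log(1+e^{-\theta_j})$, and the error is $\mathbf 1\{\theta_j\le0\}$. Use diagonal Gaussian posteriors. Take $\lambda=m^{-2}$ and $s=(1+o(1))\lambda^2$, with $s$ chosen so that $\lambda$ lies on the grid.

With probability tending to one, the $m$ training inputs are distinct, and $|\mu_{0,j}|\le1/m$ on their coordinates. The objective separates over coordinates. On an unseen coordinate, the posterior equals the prior. On a seen coordinate, stationarity gives
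$$u_j=-\lambda\,\mathbb E\psi'(\theta_j),\qquad\frac1{\sigma_j}=\frac1\lambda+\mathbb E\psi''(\theta_j),$$
where $u_j=\hat\mu_j-\mu_{0,j}$ and $\sigma_j$ is the posterior variance.

Both $\psi'$ and $\psi''$ are bounded, and $\psi'(0)=-1/2$. Uniformly over the seen coordinates, it follows that $u_j=(1+o(1))\lambda/2$ and $\sigma_j/\lambda=1-O(\lambda)$. Consequently,
$$\mathrm{KL}=(1+o(1))\frac{m\lambda}8\to0,\qquad V=O(m\lambda)\to0,\qquad r\,\mathrm{KL}=(1+o(1))\frac m8 ,$$
and $\eta=O(\log m)$.

By the law of large numbers, the training error of the mean tends to $\Pr(\mathcal N(0,1)\le-1/2)<0.309$, and its test error tends to $1/2$. The gap is therefore eventually at least $0.19$. Pinsker's inequality gives $\mathrm{kl}\ge2(0.19)^2>1/16$, so $m\,\mathrm{kl}\ge\frac12r\,\mathrm{KL}$ for large $m$. ∎
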